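# A one-inequality convergence proof for the two-prox DC algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Themelis, Hermans and Patrinos for their two-prox difference-of-convex (DC) algorithm is derived from a single inequality, obtained by completing a square. The inequality gives the sufficient decrease, the lower bound on the DC envelope and the formula for its gradient. Neither the smoothness theory of Moreau envelopes nor the descent lemma is used. The same computation handles their three-prox algorithm without lifting or change of metric. Two clauses of the original theorem are shown to be false when the subtracted function may be infinite, and are proved under conditions that hold automatically when it is real valued.

## I. Introduction

Let $g,h:\mathbb R^p\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous (lsc). The associated DC problem is

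$$\operatorname*{minimize}_{x\in\mathbb R^p}\ \varphi(x):=g(x)-h(x),\tag{P}$$

where $\infty-\infty=\infty$. A point $u$ is called *stationary* if $\partial g(u)\cap\partial h(u)\neq\emptyset$. Themelis, Hermans and Patrinos [1] proposed the following method for finding such points.

> **Algorithm 1** (two-prox algorithm [1]). Given $\gamma>0$, $\lambda\in(0,2)$ and $s^0\in\mathbb R^p$, iterate
> $$u^k=\operatorname{prox}_{\gamma h}(s^k),\qquad v^k=\operatorname{prox}_{\gamma g}(s^k),\qquad s^{k+1}=s^k+\lambda(v^k-u^k).$$

Their main result [1, Thm. 7] identifies this as a gradient method on the *DC envelope* $\operatorname{env}:=g^\gamma-h^\gamma$ and establishes subsequential convergence. This difference of Moreau envelopes had been studied earlier by Hiriart-Urruty [2].

The proof in [1] starts from the differentiability of Moreau envelopes. Firm nonexpansiveness then gives a two-sided monotonicity bound for $\nabla\operatorname{env}$. That bound is converted into a Lipschitz constant, to which the descent lemma is applied. Separate estimates relate the values of $\operatorname{env}$ and $\varphi$. The later treatments by Sun and Sun [3, Thm. 1] and Tang and Zhang [4, Thm. 3.7] also rest on a Lipschitz constant for the gradient, and [5] extends the smoothing approach to higher-order envelopes.

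Closest to the present argument is [3, Lem. 2]. For an inexact variant with real-valued $h$, it proves decrease of the potential $g(x)+\frac1{2\gamma}\|x-s\|^2-h^\gamma(s)$, which still contains the envelope of $h$. Here that envelope is eliminated too, leaving a constant plus one square.

The ingredients are classical. Replacing $h$ by an affine minorant is the idea behind DCA [6]. Bounding a Moreau envelope by freezing its minimizer, and obtaining a derivative from two quadratic bounds, are standard devices [9, Thm. 2.26]. The constant that appears is a value of the primal-dual function of Toland duality [7], which Banert and Boţ [8] use as a merit function for a different algorithm.

### A. Contributions

*a) A shorter proof.* Lemma 2, whose proof is one completed square, replaces the whole chain of results just described. The parameter ranges and the decrease constant of [1] are retained.

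*b) Two necessary corrections.* Two clauses of [1, Thm. 7] are false as printed: that coercivity of $\varphi$ makes $(s^k)$ bounded, and that boundedness of $(s^k)$ makes $\varphi(v^k)$ converge to the limit of $\operatorname{env}(s^k)$. We give counterexamples and prove each clause under one added condition. Every other clause is proved under the original hypotheses. For real-valued $h$ the added conditions are automatic, and the entire theorem is recovered as printed.

*c) A direct treatment of three functions.* The companion result [1, Thm. 11] is derived there through conjugates, a lifted problem, hypoconvexity and matrix stepsizes. We obtain it, with similar corrections, using none of these.

### B. Paper organization

Section II collects the background. Section III proves the inequality. Section IV deduces the convergence theorem, and then gives the counterexamples and the three-prox extension. Section V concludes.

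## II. Notation and known facts

The indicator function of a set $C$ is $\iota_C$, and $\partial$ is the convex subdifferential. A function is *coercive* if it tends to $\infty$ as $\|x\|\to\infty$. For $f$ proper, convex and lsc, and $\gamma>0$, the Moreau envelope is

$$f^\gamma(s):=\min_w\big\{f(w)+\tfrac1{2\gamma}\|w-s\|^2\big\}.$$

The minimand is lsc and strongly convex, so it has a unique minimizer, denoted $\operatorname{prox}_{\gamma f}(s)$.

**Fact 1.** *Let $f$ be proper, convex and lsc.*

*(i) If $x=\operatorname{prox}_{\gamma f}(s)$, then $(s-x)/\gamma\in\partial f(x)$.*

*(ii) $\operatorname{prox}_{\gamma f}$ is continuous.*

*(iii) $\partial f$ is bounded on compact subsets of $\operatorname{int}\operatorname{dom}f$.*

For (i), compare the minimand at $x$ and at $x+\tau(w-x)$, use convexity, divide by $\tau$ and let $\tau\downarrow0$. For (ii), adding two of the resulting subgradient inequalities gives $\|x-x'\|^2\le\langle x-x',s-s'\rangle$. Item (iii) is [10, Thm. 24.7], and is needed only for the boundedness claims.

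## III. A majorant of the DC envelope

**Lemma 2.** *Let $g,h$ be proper, convex and lsc. Fix $\gamma>0$ and $s\in\mathbb R^p$, and put $u=\operatorname{prox}_{\gamma h}(s)$ and $v=\operatorname{prox}_{\gamma g}(s)$. There is a real number $c\ge\varphi(v)$ such that*

$$\operatorname{env}(s+d)\le c+\tfrac1{2\gamma}\|v-u-d\|^2\quad\text{for all }d\in\mathbb R^p,\tag{1}$$

*with equality at $d=0$.*

*Proof.* By Fact 1(i), the affine function $\ell(w):=h(u)+\frac1\gamma\langle s-u,w-u\rangle$ satisfies $\ell\le h$. The quadratic $w\mapsto\ell(w)+\frac1{2\gamma}\|w-s-d\|^2$ is minimized at $u+d$, so it equals $\ell^\gamma(s+d)+\frac1{2\gamma}\|w-u-d\|^2$. Evaluating it at $w=v$ gives

$$h^\gamma(s+d)\ge\ell^\gamma(s+d)=\ell(v)+\tfrac1{2\gamma}\|v-s-d\|^2-\tfrac1{2\gamma}\|v-u-d\|^2.\tag{2}$$

By definition of the Moreau envelope,

$$g^\gamma(s+d)\le g(v)+\tfrac1{2\gamma}\|v-s-d\|^2.\tag{3}$$

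Subtracting (2) from (3) yields (1) with $c:=g(v)-\ell(v)\ge\varphi(v)$. At $d=0$, (3) is an equality by the choice of $v$. So is (2), because $\ell^\gamma(s)=h(u)+\frac1{2\gamma}\|u-s\|^2=h^\gamma(s)$. ∎

## IV. The algorithm

The right-hand side of (1) is smallest at $d=v-u$. Algorithm 1 takes $\lambda$ times this step, which multiplies the square by $(1-\lambda)^2$. This accounts for both the range $0<\lambda<2$ and the constant in the theorem below.

**Assumption I.** The functions $g,h$ are proper, convex and lsc, and $\inf\varphi>-\infty$.

The following is [1, Thm. 7], with the two added conditions in square brackets. Both hold when $h$ is real valued, since $h$ is then continuous.

**Theorem 3.** *Under Assumption I, $\operatorname{env}$ is differentiable, and the iterates of Algorithm 1 satisfy $s^{k+1}=s^k-\gamma\lambda\nabla\operatorname{env}(s^k)$ and*

$$\operatorname{env}(s^{k+1})\le\operatorname{env}(s^k)-\tfrac{\lambda(2-\lambda)}{2\gamma}\|u^k-v^k\|^2.\tag{4}$$

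*The values $\operatorname{env}(s^k)$ have a finite limit $\varphi_\star$, and the following hold.*

*(i) $u^k-v^k\to0$, and $\min_{i\le k}\|u^i-v^i\|=o(1/\sqrt k)$.*

*(ii) The cluster points of $(u^k)$ and of $(v^k)$ form the same set $\Omega$. If $(s^k)$ is bounded, each $u_\star\in\Omega$ is stationary and has $\varphi(u_\star)=\varphi_\star$. In that case also $\varphi(v^k)\to\varphi_\star$ [provided $\varphi$ is lsc at the points of $\Omega$].*

*(iii) If $\varphi$ is coercive, $(u^k)$ and $(v^k)$ are bounded. So is $(s^k)$ [provided $\Omega\subseteq\operatorname{int}\operatorname{dom}h$].*

*Proof.* Subtracting from (1) its equality case gives

$$\operatorname{env}(s+d)-\operatorname{env}(s)\le\tfrac1{2\gamma}\big(\|v-u-d\|^2-\|v-u\|^2\big)=\tfrac1\gamma\langle u-v,d\rangle+\tfrac1{2\gamma}\|d\|^2.$$

The choice $d=\lambda(v-u)$ is (4). Exchanging $g$ and $h$ in Lemma 2 changes the signs of $\operatorname{env}$ and of $u-v$. Hence

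$$\big|\operatorname{env}(s+d)-\operatorname{env}(s)-\tfrac1\gamma\langle u-v,d\rangle\big|\le\tfrac1{2\gamma}\|d\|^2,$$

so $\nabla\operatorname{env}(s)=(u-v)/\gamma$, which is the gradient claim. Lemma 2 also gives

$$-\infty<\inf\varphi\le\varphi(v^k)\le\operatorname{env}(s^k),\tag{5}$$

so the nonincreasing sequence $\operatorname{env}(s^k)$ has a finite limit.

- *(i)* Summing (4) shows that $\sum_k\|u^k-v^k\|^2<\infty$. Thus $u^k-v^k\to0$, and
$$\tfrac k2\min_{i\le k}\|u^i-v^i\|^2\le\sum_{i\ge k/2}\|u^i-v^i\|^2\to0.$$

- *(ii)* The cluster sets agree by (i). Let $(s^k)$ be bounded and $u_\star\in\Omega$, and take a subsequence along which $(s^k,u^k,v^k)\to(s_\star,u_\star,u_\star)$. By continuity, $u_\star=\operatorname{prox}_{\gamma g}(s_\star)=\operatorname{prox}_{\gamma h}(s_\star)$. Therefore $(s_\star-u_\star)/\gamma\in\partial g(u_\star)\cap\partial h(u_\star)$. The quadratic terms in $g^\gamma(s_\star)$ and $h^\gamma(s_\star)$ cancel, so $\varphi(u_\star)=\operatorname{env}(s_\star)=\varphi_\star$.

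  By (5), $\limsup\varphi(v^k)\le\varphi_\star$. Since $(v^k)$ is bounded by Fact 1(ii), lower semicontinuity at the points of $\Omega$ gives $\liminf\varphi(v^k)\ge\varphi_\star$.

- *(iii)* By (4) and (5), $\varphi(v^k)\le\operatorname{env}(s^0)$. So $(v^k)$ is bounded, and by (i) so is $(u^k)$. If $\Omega\subseteq\operatorname{int}\operatorname{dom}h$, a tail of $(u^k)$ lies in a compact subset of that interior. Then $s^k\in u^k+\gamma\partial h(u^k)$ is bounded by Fact 1(iii). ∎

**Remark 4.** The proofs of (1), (4) and assertion (i) never use convexity of $g$. They remain valid for nonconvex $g$, with $v$ any minimizer in the definition of $g^\gamma(s)$. In that setting $\operatorname{env}$ need not be differentiable (take $g=\iota_{\{-1,1\}}$ and $h=0$), so an argument through a Lipschitz gradient is unavailable.

### A. The added conditions cannot be dropped

Both examples satisfy Assumption I and have a coercive cost.

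**Example 5** (unbounded iterates). On $\mathbb R$, let $h(x)=-\sqrt{1-x^2}$ for $|x|\le1$ and $h(x)=\infty$ otherwise. Let $g(x)=h(x)+x$. Then $\varphi(x)=x+\iota_{[-1,1]}(x)$ is convex and lsc, with compact domain.

On $(-1,1)$ we have $g'-h'=1$, and elsewhere both subdifferentials are empty. So there is no stationary point. Since $u^k\in[-1,1]$, the set $\Omega$ is nonempty. Theorem 3(ii) therefore forces $(s^k)$ to be unbounded, for every admissible $\gamma$, $\lambda$ and $s^0$. This contradicts [1, Thm. 7(iii)].

**Example 6** (wrong limit of the cost). On $\mathbb R^2$, let $q(x,y):=\sup_{a\in\mathbb R}(2ax-a^2y)$. This convex lsc function equals $x^2/y$ for $y>0$, vanishes at the origin, and is $\infty$ elsewhere. Set

$$h=\max\{q-1,0\},\qquad g(x,y)=\tfrac12x^2+\tfrac72y^2+\iota_{\{q\le2\}}(x,y).$$

Then $\varphi\ge g-1$. Take $\gamma=1$ and $\lambda=\frac12$.

A point $s=(x,x^2)$ with $x>0$ minimizes $h$, so $u=s$. The proximal point of the quadratic part of $g$ at $s$ is $(x/2,x^2/8)$. There $q=2$, so this point is feasible and equals $v$. The next iterate is $\frac12(s+v)=\big(\frac34x,(\frac34x)^2\big)$, which has the same form as $s$.

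Starting from $s^0=(1,1)$, all three sequences thus tend to the origin, and $\varphi_\star=\varphi(0)=0$. However, $h(v^k)=1$ for every $k$, so $\varphi(v^k)\to-1$. This contradicts the last clause of [1, Thm. 7(ii)].

### B. The three-prox splitting

In this subsection $\varphi:=g-(h+f)$.

**Assumption II.** The functions $f,g,h$ are proper, convex and lsc, and $\inf\varphi>-\infty$.

For $0<\gamma<\delta$, write $\rho:=\frac{\gamma\delta}{\delta-\gamma}$ and $r(s,t):=\frac{\delta s-\gamma t}{\delta-\gamma}$.

> **Algorithm 2** (three-prox algorithm [1]). Given $0<\gamma<1<\delta$, $0<\lambda<2(1-\gamma)$, $0<\mu<2(1-\delta^{-1})$ and $s^0,t^0\in\mathbb R^p$, iterate
> $$u^k=\operatorname{prox}_{\rho h}(r(s^k,t^k)),\qquad v^k=\operatorname{prox}_{\gamma g}(s^k),\qquad z^k=\operatorname{prox}_{\delta f}(t^k),$$
> $$s^{k+1}=s^k+\lambda(v^k-u^k),\qquad t^{k+1}=t^k+\mu(u^k-z^k).$$

We define the merit function by the explicit formula in [1, Eq. (18)]:

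$$\Psi(s,t):=g^\gamma(s)-f^\delta(t)-h^\rho(r(s,t))+\tfrac1{2(\delta-\gamma)}\|s-t\|^2.$$

The next statement is [1, Thm. 11], with added conditions again in brackets and with $\varphi(v^k)$ in place of $\varphi(u^k)$.

**Theorem 7.** *Under Assumption II, $\Psi$ is differentiable, and the iterates of Algorithm 2 satisfy*

$$s^{k+1}=s^k-\gamma\lambda\nabla_s\Psi(s^k,t^k),\qquad t^{k+1}=t^k-\delta\mu\nabla_t\Psi(s^k,t^k).$$

*The values $\Psi(s^k,t^k)$ decrease to a finite limit $\varphi_\star$, and the following hold.*

*(i) The residual $R_k:=\|(u^k-v^k,u^k-z^k)\|$ tends to $0$, and $\min_{i\le k}R_i=o(1/\sqrt k)$.*

*(ii) The cluster points of $(u^k)$, $(v^k)$ and $(z^k)$ form the same set $\Omega$. If $(s^k)$ is bounded [and so is $(t^k)$], each $u_\star\in\Omega$ has $\varphi(u_\star)=\varphi_\star$ and*
$$\emptyset\ne\partial g(u_\star)\cap\big(\partial f(u_\star)+\partial h(u_\star)\big)\subseteq\partial g(u_\star)\cap\partial(f+h)(u_\star).$$
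*In that case also $\varphi(v^k)\to\varphi_\star$ [provided $\varphi$ is lsc at the points of $\Omega$].*

*(iii) If $\varphi$ is coercive, $(u^k,v^k,z^k)$ is bounded. So is $(s^k,t^k)$ [provided $\Omega\subseteq\operatorname{int}\operatorname{dom}f\cap\operatorname{int}\operatorname{dom}h$].*

*All bracketed conditions can be omitted when $f$ and $h$ are real valued.*

*Proof.* Drop the index $k$ and write $r=r(s,t)$. For all $s,t,w$,

$$\frac{s-w}\gamma=\frac{r-w}\rho+\frac{t-w}\delta,\qquad
\frac{\|w-s\|^2}{\gamma}+\frac{\|s-t\|^2}{\delta-\gamma}=\frac{\|w-r\|^2}{\rho}+\frac{\|w-t\|^2}{\delta}.\tag{6}$$

The first identity is immediate. It shows that the two sides of the second have the same gradient in $w$, and they agree at $w=s$.

Perturb $(s,t)$ by $(a,b)$, so that $r$ moves by $e:=r(a,b)$. Inequality (2) holds for an arbitrary point $v$. Apply it to $h^\rho$ at $r$ and to $f^\delta$ at $t$, with affine minorants $\ell_h$ and $\ell_f$, and apply (3) to $g^\gamma$. After cancellation by (6) at $(s+a,t+b,v)$, this leaves

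$$\Psi(s+a,t+b)\le c+\tfrac1{2\rho}\|v-u-e\|^2+\tfrac1{2\delta}\|v-z-b\|^2,\tag{7}$$

where $c:=g(v)-\ell_h(v)-\ell_f(v)\ge\varphi(v)$. Equality holds at $a=b=0$, and in particular $\Psi(s,t)\ge\varphi(v)$. Expanding the squares and using (6) at $(a,b,0)$ gives

$$\Psi(s+a,t+b)-\Psi(s,t)\le\frac{\langle u-v,a\rangle}\gamma+\frac{\langle z-u,b\rangle}\delta+\frac{\|a\|^2}{2\gamma}+\frac{\|a-b\|^2}{2(\delta-\gamma)}.\tag{8}$$

The gradient computation in Theorem 3 used only Lemma 2. With $h=0$ it shows that Moreau envelopes are differentiable, and hence so is $\Psi$. Then (8) forces $\nabla\Psi(s,t)=\big(\frac{u-v}\gamma,\frac{z-u}\delta\big)$.

By Cauchy–Schwarz, $\frac{\|a-b\|^2}{\delta-\gamma}\le\frac{\|a\|^2}{1-\gamma}+\frac{\|b\|^2}{\delta-1}$. Taking $a=\lambda(v-u)$ and $b=\mu(u-z)$ in (8), one iteration therefore decreases $\Psi$ by at least

$$\frac\lambda\gamma\Big(1-\frac{\lambda}{2(1-\gamma)}\Big)\|u-v\|^2+\frac\mu\delta\Big(1-\frac{\mu}{2(1-\delta^{-1})}\Big)\|u-z\|^2.$$

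Both coefficients are positive. Since $\Psi\ge\inf\varphi$, the limit $\varphi_\star$ is finite and $\sum_kR_k^2<\infty$.

- *(i)* This follows from summability, as in Theorem 3(i).

- *(ii)* The cluster sets agree by (i). Let $(s^k,t^k,u^k)\to(s_\star,t_\star,u_\star)$ along a subsequence. All three proximal points at $(s_\star,t_\star)$ equal $u_\star$. With $w=u_\star$, the first identity in (6) exhibits an element of $\partial g(u_\star)\cap(\partial h(u_\star)+\partial f(u_\star))$. The second gives $\varphi(u_\star)=\Psi(s_\star,t_\star)=\varphi_\star$. The inclusion $\partial f+\partial h\subseteq\partial(f+h)$ follows by adding subgradient inequalities. The limit of $\varphi(v^k)$ is obtained as in Theorem 3(ii).

- *(iii)* The bound $\varphi(v^k)\le\Psi(s^0,t^0)$ and (i) show that $(u^k,v^k,z^k)$ is bounded. Under the added condition, Fact 1(iii) bounds $t^k\in z^k+\delta\partial f(z^k)$ and $r(s^k,t^k)\in u^k+\rho\,\partial h(u^k)$. Hence $(s^k)$ is bounded too.

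Finally, let $f$ and $h$ be real valued. The last two bracketed conditions are then clear. If $(s^k)$ is bounded, then so are, in turn, $(v^k)$, $(z^k)$ and $(t^k)$, by Fact 1(ii), assertion (i) and Fact 1(iii). ∎

The two changes that have no counterpart in Theorem 3 are also necessary.

**Example 8.** Let $p=1$ and $g=\iota_{\{0\}}$. In both cases below, $\varphi=\iota_{\{0\}}$.

(a) Take $h=g$, and let $f(x)=-\sqrt x$ for $x\ge0$ and $f(x)=\infty$ otherwise. Then $u^k=v^k=0$, so $(s^k)$ is constant and $\Omega=\{0\}$. But $\partial f(0)=\emptyset$. Thus boundedness of $(s^k)$ alone does not give the stationarity condition, and $(t^k)$ is unbounded although $\varphi$ is coercive.

(b) Take $f=h=0$, $\gamma=\lambda=\mu=\frac12$, $\delta=2$ and $(s^0,t^0)=(1,2)$. Then $(s^k,t^k)=(\frac23)^k(1,2)$ and $u^k=(\frac23)^{k+1}$. So $\varphi(u^k)=\infty$ for every $k$, whereas $\varphi_\star=0$.

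## V. Conclusions

At every point, the DC envelope is touched from above by a constant plus one square, and the constant is at least a value of the cost. The two-prox algorithm is a relaxed minimization step on that square. This observation proves the convergence theorem of [1] with its original constants, apart from two clauses that fail for extended-real-valued $h$ and have been corrected. The three-prox algorithm is handled in the same way, with two squares.

## References

Statement and equation numbers for [1], [3] and [4] refer to the arXiv versions.

[1] A. Themelis, B. Hermans and P. Patrinos. A new envelope function for nonsmooth DC optimization. arXiv:2004.00083, 2020.

[2] J.-B. Hiriart-Urruty. How to regularize a difference of convex functions. *J. Math. Anal. Appl.*, 162:196–209, 1991.

[3] K. Sun and X. A. Sun. Algorithms for difference-of-convex (DC) programs based on difference-of-Moreau-envelopes smoothing. arXiv:2104.01470, 2021.

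[4] Y. Tang and S. Zhang. Approximation analysis for the minimization problem of difference-of-convex functions with Moreau envelopes. arXiv:2402.13461, 2024.

[5] A. Kabgani, M. Zamani and M. Ahookhosh. Difference-of-convex optimization via inexact smoothing descent methods: difference of high-order Moreau envelopes. arXiv:2606.30991, 2026.

[6] Pham Dinh Tao and Le Thi Hoai An. Convex analysis approach to D.C. programming: theory, algorithms and applications. *Acta Math. Vietnam.*, 22:289–355, 1997.

[7] J. F. Toland. Duality in nonconvex optimization. *J. Math. Anal. Appl.*, 66:399–415, 1978.

[8] S. Banert and R. I. Boţ. A general double-proximal gradient algorithm for d.c. programming. *Math. Program.*, 178:301–326, 2019.

[9] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[10] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
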